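\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\fib}{\mathcal{F}_L}
\newcommand{\orb}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\operatorname{in}}
\newcommand{\fout}{\operatorname{out}}

\begin{document}

\title[Regularization implies minimality]{Regularization implies minimality in the recurrent linear network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kempf-Ness theorem describes the $L^2$ regularizer on a group orbit. The recurrent networks that fit a finite data set form a singular variety with infinitely many orbits, and these orbits disagree on longer inputs. We prove that the conclusion of the Kempf-Ness theorem persists on this variety. When a linear network with input-dependent transitions is trained to multiply given matrices on words of length at most $L$, every critical point of the regularizer is a balanced minimal realization. The required $L$ is independent of the width, of the size of the weights and of the dimension of the matrices.

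We deduce that whenever gradient flow fits the data, a small weight decay drives it to a small neighborhood of these realizations at a uniform exponential rate. In particular, a wide network with Gaussian initialization first memorizes, and then learns, the transitions of any finite automaton. These results rest on a full rank assumption. Without it, spurious critical points can occur, but only at norms that are exponentially large in $L$.
\end{abstract}

\maketitle

\section{Overview}

\subsection{The main results}
Lindsey and Menon~\cite{LM} showed that the $L^2$ regularizer is minimized on the balanced points of each full rank fiber of the deep linear network (DLN). They read this as a form of Occam's razor and related it to model reduction in linear systems theory. In their setting a fiber is one group orbit, so the regularizer chooses among descriptions of a function that is already known. We ask whether it also finds the right \emph{function}, and the right \emph{number of states}, from finitely many data.

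Let $\FF$ be $\mathbb{R}$ or $\mathbb{C}$ and let $\Sigma$ be a finite alphabet. A recurrent linear network of width $m$ is a triple $\ww=(A,B,C)$, where $A=(A_a)_{a\in\Sigma}$ is a family of $m\times m$ matrices, $B$ is $m\times d$ and $C$ is $d\times m$. It reads a word $w=a_k\cdots a_1$ through the recursion $h_0=Bu$, $h_t=A_{a_t}h_{t-1}$ and returns $Ch_k$. Its input-output relation is therefore
\begin{equation}
f_\ww(w)=CA_wB,\qquad A_w=A_{a_k}\cdots A_{a_1}.
\end{equation}
Each word defines a DLN, and these DLNs share their weights.

The target is given by $d\times d$ matrices $X$ and $(M_a)_{a\in\Sigma}$, and the cost function sees only words of length at most $L$:
\begin{equation}\label{eq:cost}
f(w)=XM_w,\qquad E(\ww)=\frac12\sum_{|w|\le L}|f_\ww(w)-f(w)|^2 .
\end{equation}
Here $|\cdot|$ is the norm of the inner product $\operatorname{Re}\Tr(Y^*Z)$, summed over all members of a family or triple. Thus $|\ww|^2$ is the $L^2$ regularizer. We write $\|\cdot\|$ for the operator norm. The \emph{fiber} is $\fib=\{E=0\}$.

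We assume that $m\geq d$ and, as in~\cite{LM}, that $X$ has full rank. Fix $\mu\ge2$ with
\begin{equation}\label{eq:mu}
\|X\|,\ \|X^{-1}\|,\ \Big\|\sum_a M_a^*M_a\Big\|^{1/2},\ \Big\|\sum_a M_aM_a^*\Big\|^{1/2}\ \le\ \mu .
\end{equation}
When $m=d$ and $L\ge1$, the fiber is the closed orbit $\{(gMg^{-1},g,Xg^{-1}):g\in GL_d\}$. Let $\bar\ww=(\bar A,\bar B,\bar C)$ minimize the norm on this orbit. In width $m$ we define the set of \emph{balanced minimal realizations}
\begin{equation}\label{eq:orbit}
\orb=\{(T\bar AT^*,\,T\bar B,\,\bar CT^*):\ T\in\FF^{m\times d},\ T^*T=I_d\}.
\end{equation}
This is a single unitary orbit. Its points use exactly $d$ states and compute $f$ on words of every length.

For large $m$ the fiber is far bigger than an orbit. It contains lookup tables whose values on words of length $L+1$ are arbitrary. We call $\ww\in\fib$ a \emph{critical point} if the derivative of $|\ww|^2$ vanishes at $\ww$ along every smooth curve in $\fib$ passing through $\ww$. This includes all local minimizers and all points that admit a Lagrange multiplier.

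\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Assume $X$ has full rank and $L\ge\mu^c$. Then, in every width $m\ge d$,
\begin{equation}
\{\text{critical points of }|\ww|^2\text{ on }\fib\}=\operatorname*{argmin}_{\ww\in\fib}|\ww|=\orb .
\end{equation}
\end{theorem}

The theorem has a dynamic form. Let $\ww_\kappa(t)$ solve the gradient flow with weight decay $\kappa\ge0$,
\begin{equation}\label{eq:flow}
\dot\ww=-\nabla E(\ww)-\kappa\ww ,
\end{equation}
from an initial condition that does not depend on $\kappa$.

\begin{theorem}\label{thm:flow}
Assume the hypotheses of Theorem~\ref{thm:main}, and assume that the unregularized flow $\ww_0(t)$ converges to a point of $\fib$. Then there is $\Gamma<\infty$, depending on the data and the initial condition, such that for every $\tau>0$
\begin{equation}
\limsup_{\kappa\to0}\ \sup_{t\ge\tau/\kappa}\ \dist(\ww_\kappa(t),\orb)\le\Gamma\exp(-\mu^{-c}\tau).
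\end{equation}
\end{theorem}

The initial condition need not be small or balanced, and the fiber need not be smooth along the trajectory. The remaining hypothesis holds for a standard initialization.

\begin{corollary}\label{cor:grok}
Let $\FF=\mathbb{R}$ and fix $X$, $M$ and $L$ as in Theorem~\ref{thm:main}. Let the initial entries of $A$, $B$, $C$ be independent centered Gaussians with variances $1/m$, $1/d$, $1/m$. Then the following hold as $m\to\infty$.
\begin{enumerate}
\item With probability tending to one, $\ww_0(t)$ converges to a point of $\fib$. For each fixed word with $|w|>L$, $\sup_t|f_{\ww_0(t)}(w)-f_{\ww_0(0)}(w)|\to0$ in probability.
\item With probability tending to one, $\lim_{\kappa\to0}\lim_{t\to\infty}f_{\ww_\kappa(t)}(w)=f(w)$ for every word $w$.
\end{enumerate}
\end{corollary}

Thus the network first fits the data and learns nothing about longer words. On the time scale $1/\kappa$ it then sheds all but $d$ states and learns the rule. Such delayed generalization is known as grokking~\cite{Power}.

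\subsection{Automata and Occam's razor}
Consider a deterministic automaton with $d$ states. Let $M_a$ be its transition matrices and let $X=I$. Then $f(w)$ sends an initial state to the state reached after reading $w$. This is the task of state tracking~\cite{MPS}. We may take $\mu^2=\max(4,d|\Sigma|)$, and $\mu^2=\max(4,|\Sigma|)$ if the letters act by permutations. In particular, one absolute value of $L$ serves for all permutation groups with two generators.

\begin{remark}
It is essential that Theorem~\ref{thm:main} places no bound on $|\ww|$. In Corollary~\ref{cor:grok} the width is chosen after $L$, it exceeds the number of training words, and $|\ww|^2$ is initially of order $m$. A statement about global minimizers, or about a fixed ball, would not apply.
\end{remark}

\begin{remark}
The length $L$ must depend on $\mu$. Take one letter, $d=1$, $M=1$ and $X=x>0$, so that $|\bar\ww|>1$. On the basis $e_0,\dots,e_L$ let $A$ be $\varepsilon$ times the shift, $B=\sqrt x\,e_0$ and $Ce_k=\sqrt x\,\varepsilon^{-k}$. This point of $\fib$ has norm less than $1$ if first $\varepsilon$ and then $x$ are taken small.
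\end{remark}

\subsection{The assumption on rank}\label{subsec:rank}
Now let $f\neq0$ be any matrix-valued function on words that is computed by some network, where $B$ and $C$ may have any number of columns and rows. Its \emph{order} $n$ is the least width of such a network. For the targets in~\eqref{eq:cost}, the value of $f$ on the empty word already has rank $n$. In general it does not.

We use the following facts from realization theory~\cite[Ch.~2]{BR}. The Hankel matrix $(f(uv))_{|u|\le l,\,|v|\le k}$ has rank $n$ whenever $k,l\ge n-1$. A network of width $n$ that agrees with $f$ on words of length less than $2n$ computes $f$. These networks form one $GL_n$ orbit, which is therefore closed. We define $\fib$ and $\orb$ as before, with $n$ in place of $d$ in~\eqref{eq:orbit}. Let $\Delta$ be the product of the nonzero singular values of the Hankel matrix with $k=l=n-1$.

\begin{theorem}\label{thm:general}
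Let $f$ have order $n$, let $\rho\ge1$, and assume
\begin{equation}\label{eq:horizon}
L>2n+6\log_2^+\big(n^n\rho^{2n^2}/\Delta\big).
\end{equation}
Then, in every width, each critical point on $\fib$ with $|\ww|\le\rho$ lies in $\orb$.
\end{theorem}

If $f$ is the indicator of a regular language, then $\Delta^2$ is a positive integer by the Cauchy-Binet formula. Every spurious critical point then has norm at least $\frac12\,2^{L/(12n^2)}$, once this number exceeds one. The bound on the norm cannot be removed from Theorem~\ref{thm:general}.

\begin{theorem}\label{thm:example}
Let $L\ge4$ and let $\Sigma$ have one letter. There are arbitrarily small $\delta_1,\delta_2$ for which the scalar sequence $f=(\delta_2,\delta_1,1,0,0,\dots)$ has the following property. In width $L-1$, the norm has a local minimizer on $\fib$ that is not a global minimizer. Here $n=3$ and $\Delta=1$.
\end{theorem}

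\subsection{Minimality in linear systems theory and deep learning}
\subsubsection{Linear systems theory}
The recovery of a minimal system from finitely many data is the partial realization problem of Ho and Kalman~\cite{HK}; see~\cite{PvS,RLP} for several letters. Its solutions factor a Hankel matrix and do not involve a regularizer. Helmke~\cite{Helmke} used the Kempf-Ness theorem~\cite{KN} to minimize the norm on the orbit of a given realization, and this is the method adapted to the DLN in~\cite{LM}. The case $m=d$ of Theorem~\ref{thm:main} is of this kind.

\subsubsection{Recurrent networks}
Emami et al.~\cite{Emami} studied wide linear recurrent networks in the kernel regime. The first part of Corollary~\ref{cor:grok} is a standard argument of that type~\cite{JGH}. Cohen-Karlik et al.\ proved that gradient flow extrapolates for a memoryless target~\cite{CK1}, and for one letter when both network and target satisfy $A=A^T$ and $B=C^T$~\cite{CK2}. Their proof in~\cite{CK2} rests on the moment problem for positive measures and does not apply to noncommuting matrices. Kamber and Parhi~\cite{KP} study how the learning rate selects among interpolants that differ on longer inputs.

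Lyu et al.~\cite{Lyu} and Boursier, Pesme and Dragomir~\cite{BPD} explain grokking by a slow decrease of the norm on the set of interpolants. That mechanism leads to critical points of the norm. Theorem~\ref{thm:main} identifies all of them for our problem, and Theorem~\ref{thm:flow} allows the set of interpolants to be singular.

\subsection{Organization of the paper}
Section~\ref{sec:fiber} constructs vector fields tangent to the fiber and interprets balancedness as conservation of flux. Section~\ref{sec:KN} proves a gradient inequality that implies Theorem~\ref{thm:main}. The idea is that a network which departs from $f$ only after $L$ steps must carry flux through $L$ successive subspaces, while at a critical point it can afford to do so only a bounded number of times. Section~\ref{sec:flow} treats the gradient flow and Section~\ref{sec:general} treats general targets. We end with a short discussion.

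\section{Geometry of the fiber}\label{sec:fiber}
In Sections~\ref{sec:fiber}--\ref{sec:flow} the target is~\eqref{eq:cost} and $L\ge1$. In Sections~\ref{sec:fiber} and~\ref{sec:KN}, both $x\lesssim y$ and $x=O(y)$ refer to a constant bounded by an absolute power of $\mu$. In particular, it is independent of $m$, $d$ and $L$. The orthogonal projection onto a subspace $S$ is $\Pi_S$, and $\Pi_S^\perp=I-\Pi_S$. An expression such as $\Pi A\Pi'$ denotes the family $(\Pi A_a\Pi')_a$. By~\eqref{eq:mu}, $|MY|\le\mu|Y|$ and $|YM|\le\mu|Y|$ for any matrix $Y$ of suitable size.

\subsection{Tangent vector fields}
Set $\pi=X^{-1}C$ and define the defects
\begin{equation}
P_a=A_aB-BM_a,\qquad Q_a=\pi A_a-M_a\pi,\qquad D_a=A_a-BM_a\pi .
\end{equation}
On $\fib$ we have $\pi B=I$ and $\pi A_aB=M_a$, and hence
\begin{equation}\label{eq:piDB}
\pi D_aB=0 .
\end{equation}
Let $\mathcal{T}$ be the real span of the polynomial vector fields
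\begin{gather}
\xi\cdot\ww=(\xi A-A\xi,\ \xi B,\ -C\xi),\qquad (D,0,0),\label{eq:fields1}\\
\Big(\big(\textstyle\sum_bP_b\varphi_{ab}\big)_a,0,0\Big),\qquad
\Big(\big(\textstyle\sum_b\chi_{ab}Q_b\big)_a,0,0\Big),\label{eq:fields2}
\end{gather}
where $\xi$, $\varphi_{ab}$, $\chi_{ab}$ are arbitrary constant matrices. The fields $\xi\cdot\ww$ generate the action of $GL_m$. The others move between orbits.

\begin{lemma}\label{le:fields}
Let $\vv\in\mathcal T$. On each bounded set, $|\langle\nabla E,\vv\rangle|$ is at most a constant multiple of $E$.
\end{lemma}
\begin{proof}
Let $r(w)=f_\ww(w)-f(w)$ for $|w|\le L$. It suffices to bound the derivative of $r$ along $\vv$ by a multiple of $|r|$. This derivative vanishes for $\xi\cdot\ww$. Along a field $(Y,0,0)$ the derivative of $r(w)$ is $\sum_{w=uav}CA_uY_aA_vB$, where $|u|,|v|\le L-1$. The claim follows from the identities
\begin{align*}
CA_uP_b&=r(ub)-r(u)M_b,\\
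Q_bA_vB&=X^{-1}r(bv)-M_bX^{-1}r(v),\\
CA_uD_aA_vB&=r(uav)-r(u)M_{av}-f_\ww(u)M_aX^{-1}r(v).\qedhere
\end{align*}
\end{proof}

For $\ww\in\fib$ we define the \emph{slope} $s=s(\ww)$ to be the least $s\geq 0$ such that
\begin{equation}\label{eq:slope}
|\langle\ww,\vv(\ww)\rangle|\le s\,|\vv(\ww)|\quad\text{for all }\vv\in\mathcal T.
\end{equation}
By Lemma~\ref{le:fields} and Gronwall's inequality, the integral curves of $\vv$ through points of $\fib$ remain in $\fib$. Therefore $s=0$ at every critical point.

\subsection{The moment map and flux}
The moment map of the $GL_m$ action is
\[
G=\sum_a(A_aA_a^*-A_a^*A_a)+BB^*-C^*C,\qquad \langle\ww,\xi\cdot\ww\rangle=\operatorname{Re}\Tr(G\xi),
\]
and $\ww$ is \emph{balanced} if $G=0$. As in King's work on quivers~\cite{King}, we test $G$ against projections. For a subspace $S$ with projection $\Pi$ define
\[
\fin(S)^2=|\Pi A\Pi^\perp|^2+|\Pi B|^2,\qquad \fout(S)^2=|\Pi^\perp A\Pi|^2+|C\Pi|^2 .
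\]

\begin{lemma}\label{le:flux}
On $\fib$ we have $|\fin(S)-\fout(S)|\le s$. For any balanced network, $\fin(S)=\fout(S)$.
\end{lemma}
\begin{proof}
We have $\Pi\cdot\ww=(\Pi A\Pi^\perp-\Pi^\perp A\Pi,\ \Pi B,\ -C\Pi)$. Hence $\langle\ww,\Pi\cdot\ww\rangle=\fin^2-\fout^2$, while $|\Pi\cdot\ww|=(\fin^2+\fout^2)^{1/2}\le\fin+\fout$.
\end{proof}

\subsection{An a priori bound}
The next lemma is the reason that no assumption on the norm is needed.

\begin{lemma}\label{le:apriori}
If $\ww\in\fib$ and $s\le1$, then $\|B\|,\|C\|,\|\pi\|\lesssim1$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the sum of the ranges of the $P_b$, and $\Pi'$ onto the sum of the ranges of the $Q_b^*$. The vectors $(\Pi A,0,0)$ and $(A\Pi',0,0)$ are values at $\ww$ of fields of the form~\eqref{eq:fields2}. Thus~\eqref{eq:slope} gives $|\Pi A|\le s$ and $|A\Pi'|\le s$.

Choose unit singular vectors $u,v$ with $Bu=\|B\|v$ and $v^*B=\|B\|u^*$. Since $A_aB=BM_a+P_a$, we have $|\Pi^\perp Av|\le|Mu|\le\mu$, and so $|Av|\le\mu+s$. Also $|Cv|=|Xu|/\|B\|$. Lemma~\ref{le:flux} for the line $\FF v$ gives
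\[
\|B\|\le\fin(\FF v)\le\fout(\FF v)+s\le\mu+2s+\mu/\|B\| .
\]
Next choose unit singular vectors with $u^*C=\|C\|v^*$ and $Cv=\|C\|u$. Since $CA_a=XM_aX^{-1}C+XQ_a$, we have $|v^*A|\le\mu^3+s$. Also $|v^*B|=|u^*X|/\|C\|$. Hence
\[
\|C\|\le\fout(\FF v)\le\fin(\FF v)+s\le\mu^3+2s+\mu/\|C\| .
\]
These inequalities bound $\|B\|$ and $\|C\|$, and $\|\pi\|\le\mu\|C\|$.
\end{proof}

In width $d$ the defects vanish on $\fib$, and the minimizer $\bar\ww$ is balanced. Thus $s(\bar\ww)=0$, and Lemma~\ref{le:apriori} gives
\begin{equation}\label{eq:barB}
\|\bar B\|,\ \|\bar B^{-1}\|\lesssim1 .
\end{equation}

\section{The Kempf-Ness theorem for finite data}\label{sec:KN}

\subsection{Reduction to $d$ states}
\begin{lemma}\label{le:reduce}
There is $L_0\lesssim1$ with the following property. Let $L\ge L_0$, $\ww\in\fib$ and $s\le1$. Then there is a subspace $S$ of dimension $d$ such that $B_S=\Pi_SB$ and $\pi_S=\pi\Pi_S$ satisfy $\pi_SB_S=I$ and $B_S\pi_S=\Pi_S$, and such that $\tilde\ww=(B_SM\pi_S,\ B_S,\ X\pi_S)$ satisfies
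\begin{equation}\label{eq:reduce}
|\ww-\tilde\ww|\lesssim s,\qquad |\ww|^2-|\tilde\ww|^2\lesssim s^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a cut with small flux.} Let $R_k$ be the sum of the ranges of $A_wB$ over $|w|\le k$, and let $K_k=R_k\cap\ker\pi$. Both sequences increase, and $A_aR_{k-1}\subset R_k$. Since $\pi A_wB=M_w$ for $|w|\le L$, we have $\pi A_a=M_a\pi$ on $R_{L-1}$. Hence $A_aK_{k-1}\subset K_k$ for $1\le k\le L$. Set
\begin{equation}\label{eq:bk}
b_k=|\Pi_{R_k}^\perp A\Pi_{R_k}|,\qquad b_k'=|\Pi_{K_k}^\perp A\Pi_{K_k}| .
\end{equation}
The first family vanishes on $R_{k-1}$ and the second on $K_{k-1}$. In both we may replace $A$ by $D$, because $BM_a\pi$ has range in $R_k$ and vanishes on $K_k$. Therefore
\[
b_k\le|D\,\Pi_{R_k\ominus R_{k-1}}|,\qquad b_k'\le|D\,\Pi_{K_k\ominus K_{k-1}}|,\qquad \sum_{k=1}^L(b_k^2+b_k'^2)\le2|D|^2 .
\]
Fix $k$ with $b_k^2+b_k'^2\le2|D|^2/L$. Observe that $\fin(R_k^\perp)=b_k$ and $\fout(K_k)=b_k'$. By Lemma~\ref{le:flux},
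\begin{equation}\label{eq:eta}
|C\Pi_{R_k}^\perp|\le\eta,\qquad|\Pi_{K_k}B|\le\eta,\qquad\text{where }\eta=\sqrt{2/L}\,|D|+s .
\end{equation}

Let $S=R_k\ominus K_k$. The map $\pi$ sends $R_k$ onto $\FF^d$ with kernel $K_k$, so it is an isomorphism on $S$. Since $B-B_S=\Pi_{K_k}B$, we have $\pi_SB_S=\pi B=I$, and hence $B_S\pi_S=\Pi_S$. Since $\pi-\pi_S=\pi\Pi_{R_k}^\perp$, the bounds~\eqref{eq:eta} become
\begin{equation}\label{eq:close}
|B-B_S|+|\pi-\pi_S|\lesssim\eta .
\end{equation}

\emph{Step 2: the defect is small.} Let $\tilde A=B_SM\pi_S$ and $N=B_S^*B_SM\pi_S\pi_S^*$. Since $\pi_S^*B_S^*=\Pi_S$, we also have $\tilde A=\pi_S^*NB_S^*$. Lemma~\ref{le:apriori} and~\eqref{eq:close} now give
\begin{equation}\label{eq:twoforms}
|\tilde A-BM\pi|\lesssim\eta,\qquad|\tilde A-\pi^*NB^*|\lesssim\eta .
\end{equation}
By~\eqref{eq:piDB}, $\langle\pi^*NB^*,D\rangle=\langle N,\pi DB\rangle=0$. It follows that
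\begin{equation}\label{eq:orth}
|\langle\tilde A,D\rangle|+|\langle BM\pi,D\rangle|\lesssim\eta|D| .
\end{equation}
We apply~\eqref{eq:slope} to the field $(D,0,0)$ and obtain
\[
|D|^2=\langle A,D\rangle-\langle BM\pi,D\rangle\lesssim\big(s+L^{-1/2}|D|\big)|D| .
\]
The implied constant $\gamma$ does not depend on $L$. If $L\ge L_0:=4\gamma^2$, we absorb the last term and find $|D|\lesssim s$. Thus $\eta\lesssim s$.

\emph{Step 3: conclusion.} Since $A-\tilde A=D+(BM\pi-\tilde A)$, the first bound in~\eqref{eq:reduce} follows from~\eqref{eq:close} and~\eqref{eq:twoforms}. For the second, note that $\tilde\ww$ is the compression of $(BM\pi,B,C)$ to $S$, and that compression is an orthogonal projection. Hence $\langle\tilde\ww,\ww-\tilde\ww\rangle=\langle\tilde A,D\rangle$, which is $O(s^2)$ by~\eqref{eq:orth}. Now expand $|\ww|^2$ about $\tilde\ww$.
\end{proof}

\subsection{The gradient inequality}
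What remains takes place on one orbit. It is a quantitative form of the convexity argument of Kempf and Ness~\cite{KN}.

\begin{theorem}\label{thm:gradient}
Let $L\ge L_0$, $\ww\in\fib$ and $s(\ww)\le1$. Then
\begin{equation}
\dist(\ww,\orb)\lesssim s(\ww),\qquad|\ww|^2-|\bar\ww|^2\lesssim s(\ww)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Take $S$ and $\tilde\ww$ from Lemma~\ref{le:reduce}. Write the polar decomposition $B_S\bar B^{-1}=e^\xi T$, where $T$ is an isometry onto $S$ and $\xi$ is Hermitian and vanishes on $S^\perp$. The inverse of this map on $S$ is $\bar B\pi_S$. So $\|e^{\pm\xi}\|\lesssim1$ by Lemma~\ref{le:apriori} and~\eqref{eq:barB}.

Let $\ww_*\in\orb$ be the point defined by $T$. The linear map $\Xi:\ww'\mapsto\xi\cdot\ww'$ is self-adjoint, $\|e^{\pm\Xi}\|\lesssim1$, and $\tilde\ww=e^\Xi\ww_*$. Let $\nu$ be the spectral measure of $\Xi$ at $\ww_*$, and set $z^2=\int y^2\,d\nu$. Since $\ww_*$ is balanced, $\int y\,d\nu=0$. Therefore
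\begin{align*}
\langle\tilde\ww,\Xi\tilde\ww\rangle&=\int y(e^{2y}-1)\,d\nu, & |\Xi\tilde\ww|^2&=\int y^2e^{2y}\,d\nu,\\
|\tilde\ww|^2-|\ww_*|^2&=\int(e^{2y}-1-2y)\,d\nu, & |\tilde\ww-\ww_*|^2&=\int(e^y-1)^2\,d\nu .
\end{align*}
On the support of $\nu$ we have $e^{|y|}\lesssim1$. Each of the four integrands is thus comparable to $y^2$, and each integral is comparable to $z^2$. By~\eqref{eq:reduce} and~\eqref{eq:slope},
\[
z^2\lesssim\langle\tilde\ww,\Xi\tilde\ww\rangle=\langle\ww,\Xi\ww\rangle+O(sz+s^2)\le s|\Xi\ww|+O(sz+s^2)\lesssim sz+s^2 .
\]
Hence $z\lesssim s$. We combine the last two integrals with~\eqref{eq:reduce} to finish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $c$ so that $\mu^c\ge L_0$. A critical point has $s=0$, so it lies in $\orb$ by Theorem~\ref{thm:gradient}. The norm attains its minimum on the closed set $\fib$, and every minimizer is critical. Finally, $\orb\subset\fib$ and the norm is constant on $\orb$.
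\end{proof}

\section{Gradient flow of the regularized cost}\label{sec:flow}

\subsection{From the fiber to the flow}
Let $R(\ww)=\frac12(|\ww|^2-|\bar\ww|^2)$. In the slow time $\tau=\kappa t$, equation~\eqref{eq:flow} is the gradient flow of
\[
\Phi_\kappa=\kappa^{-1}E+R .
\]
By Theorem~\ref{thm:gradient} there is $\lambda>0$, an absolute negative power of $\mu$, such that
\begin{equation}\label{eq:PL}
s^2\ge2\lambda R\quad\text{at all points of $\fib$ with }s\le1 .
\end{equation}
We transfer this inequality to $\Phi_\kappa$ by a lower semicontinuity argument for slopes, in the spirit of~\cite{SS}. It is Lemma~\ref{le:fields} that makes this possible at singular points of $\fib$.

We use two results of \L ojasiewicz~\cite{Loj}. Near each zero of $E$ there are $c_0>0$ and $\alpha\in(\frac12,1)$ with
\begin{equation}\label{eq:Loj}
|\nabla E|\ge c_0E^\alpha .
\end{equation}
Further, every bounded trajectory of an analytic gradient flow converges.

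\begin{lemma}\label{le:transfer}
Let $0<\delta<\Phi^*$. For all sufficiently small $\kappa$,
\[
|\nabla\Phi_\kappa|^2\ge\min(1,\lambda\Phi_\kappa)\quad\text{on }\{\delta\le\Phi_\kappa\le\Phi^*\}.
\]
\end{lemma}
\begin{proof}
Suppose the inequality fails at points $\ww_j$, with $\kappa_j\to0$. These points are bounded and $E(\ww_j)\to0$. So we may assume $\ww_j\to\ww\in\fib$. Since $|\nabla E(\ww_j)|\le\kappa_j(1+|\ww_j|)$, inequality~\eqref{eq:Loj} gives $E(\ww_j)/\kappa_j\to0$. Hence $\Phi_{\kappa_j}(\ww_j)\to R(\ww)\ge\delta$. For $\vv\in\mathcal T$ we have, at $\ww_j$,
\[
\langle\ww_j,\vv\rangle=\langle\nabla\Phi_{\kappa_j},\vv\rangle-\kappa_j^{-1}\langle\nabla E,\vv\rangle .
\]
The last term tends to zero by Lemma~\ref{le:fields}. In the limit we obtain $s(\ww)^2\le\min(1,\lambda R(\ww))$, which contradicts~\eqref{eq:PL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Step 1: the fast phase.} Let $\ww_\infty$ be the limit of $\ww_0(t)$, and let~\eqref{eq:Loj} hold on the ball of radius $r$ about $\ww_\infty$. Fix $t_0$ so large that
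\[
|\ww_\kappa(t_0)-\ww_\infty|+\frac{3E(\ww_\kappa(t_0))^{1-\alpha}}{c_0(1-\alpha)}<r
\]
holds for $\kappa=0$. It then holds for all small $\kappa$. For small $\kappa$ we also have $\kappa|\ww|\le\frac12c_0\kappa^\alpha\le\frac12|\nabla E|$ at the points of the ball where $E\ge\kappa$. At such points
\[
\dot E\le-\tfrac12|\nabla E|^2\le-\tfrac12c_0^2E^{2\alpha},\qquad|\dot\ww|\le\tfrac32|\nabla E|\le-\frac{3\dot E}{c_0E^\alpha}.
\]
Let $t_\kappa\ge t_0$ be the first time at which $E\le\kappa$. The second inequality keeps the trajectory in the ball until $t_\kappa$. The first bounds $t_\kappa-t_0$ by a multiple of $\kappa^{1-2\alpha}$. Thus $\kappa t_\kappa\to0$, and $\Phi_\kappa(\ww_\kappa(t_\kappa))\le\Phi^*$ for some $\Phi^*>0$ independent of $\kappa$.

\emph{Step 2: the slow phase.} Fix $\delta\in(0,\Phi^*)$ and let $\kappa$ be small. Write $\Phi(\tau)$ for the value of $\Phi_\kappa$ at slow time $\tau\ge\kappa t_\kappa$. By Lemma~\ref{le:transfer}, $\Phi'\le-\min(1,\lambda\Phi)$ while $\Phi\ge\delta$. During this period $\Phi(\tau)\le\Gamma_1e^{-\lambda\tau}$, where $\Gamma_1$ depends only on $\Phi^*$ and $\lambda$. The length of the trajectory from time $\tau$ until it enters $\{\Phi_\kappa\le\delta\}$ is at most
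\[
\int_0^{\Phi(\tau)}\frac{dx}{\min(1,\lambda x)^{1/2}}\le\Phi(\tau)+2\sqrt{\Phi(\tau)/\lambda}\le\Gamma e^{-\lambda\tau/2}.
\]
The trajectory never leaves $\{\Phi_\kappa\le\delta\}$ afterwards. These sets are uniformly bounded, and their limit points as $\kappa\to0$ lie in $\fib\cap\{R\le\delta\}$. By Theorem~\ref{thm:main}, this compact set shrinks to $\orb$ as $\delta\to0$. We let $\kappa\to0$ and then $\delta\to0$, and increase $c$ so that $\mu^{-c}\le\lambda/2$.
\end{proof}

\subsection{Gaussian initialization}
\begin{proof}[Proof of Corollary~\ref{cor:grok}]
Fix $\ell>L$. All asymptotics in this proof are in probability as $m\to\infty$. At initialization, the vectors $\sqrt{d/m}\,A_vBe_j$ with $|v|\le\ell$ and $j\le d$ are orthonormal up to $o(1)$. This follows by induction on $|v|$, since $A_a$ produces a fresh Gaussian vector when it is applied to a direction orthogonal to those on which it has already been evaluated. The same argument applies to the rows $e_i^TCA_u$ with $|u|\le\ell$. Moreover $\|A_a\|=O(1)$, so both statements hold uniformly on the ball of radius $m^{-1/4}$ about the initial condition. By conditioning on $A$ and $B$ we see that $E=O(1)$ initially.

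The gradient of $f_\ww(w)_{ij}$ with respect to $A_a$ is
\[
\sum_{w=uav}(e_i^TCA_u)^T(A_vBe_j)^T .
\]
Its gradient with respect to $C$ is $e_i(A_wBe_j)^T$, and its gradient with respect to $B$ has norm $O(1)$. On the ball, the Gram matrix of the full gradients, indexed by $(w,i,j)$ with $|w|\le\ell$, is therefore
\begin{equation}\label{eq:kernel}
\frac md\big(\operatorname{diag}(|w|+1)+o(1)\big).
\end{equation}
While $\ww_0(t)$ is in the ball, the training residual satisfies $|r(t)|\le|r(0)|e^{-mt/(2d)}$, and $|\dot\ww_0|=O(\sqrt m)\,|r|$. The trajectory thus has length $O(m^{-1/2})$. It stays in the ball and converges to a point of $\fib$. For $L<|w|\le\ell$, the change in $f_\ww(w)$ involves only off-diagonal entries of~\eqref{eq:kernel}. It is at most $o(m)\int_0^\infty|r|\,dt=o(1)$. This proves (1).

For $\kappa>0$ the trajectory is bounded and hence converges. By Theorem~\ref{thm:flow}, the distance from its limit to $\orb$ tends to zero with $\kappa$. Since $\orb$ is compact and $f_\ww=f$ on $\orb$, this proves (2).
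\end{proof}

\section{General targets}\label{sec:general}
We now work in the setting of Section~\ref{subsec:rank}.

\subsection{Two flags}
Let $\ww\in\fib$. Define $R_k$ as before, with $R_{-1}=0$, and for $0\le k\le L$ set
\[
K_k=\{x\in R_k:\ CA_ux=0\text{ for all }|u|\le L-k\}.
\]
Both flags increase, each $A_a$ raises their index by at most one, and $C$ vanishes on $K_k$. They are finite versions of the pair of invariant subspaces in the Kalman decomposition. Put
\[
S_k=R_k\ominus K_k,\qquad U_k=R_k\ominus R_{k-1},\qquad V_k=K_k\ominus K_{k-1},
\]
and define $b_k$ and $b_k'$ by~\eqref{eq:bk}.

The dimension of $S_k$ is the rank of $(f(uv))_{|u|\le L-k,\,|v|\le k}$. This equals $n$ for $n-1\le k\le L-n+1$. For $n\le k\le L-n+1$, let $j_k:S_{k-1}\to S_k$ be the orthogonal projection, let $c_k$ be its least singular value, and let $\sigma_k=(1-c_k^2)^{1/2}$. Under the identification $S_k\cong R_k/K_k$, the map $j_k$ is induced by inclusion. Hence $j_k\cdots j_{i+1}$ is the orthogonal projection from $S_i$ to $S_k$.

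\begin{lemma}\label{le:critical}
A critical point is balanced and satisfies $\Pi_{K_{i+1}}A\,\Pi_{R_{i-1}}^\perp=0$ for $0\le i\le L-1$.
\end{lemma}
\begin{proof}
Balancedness follows from the $GL_m$ invariance of $\fib$. Let $Y=\Pi_{K_{i+1}}A\Pi_{R_{i-1}}^\perp$ and $A'=A+tY$. Then $Y_aR_k\subset K_{k+1}$ for all $k<L$. By induction, $A'_wB-A_wB$ has range in $K_{|w|}$ for $|w|\le L$. So the line $(A',B,C)$ lies in $\fib$, and criticality gives $0=\langle A,Y\rangle=|Y|^2$.
\end{proof}

\begin{lemma}\label{le:window}
Let $\ww$ be a critical point and $n+1\le k\le L-n$. If $\omega:=c_{k-1}c_kc_{k+1}\ge2^{-1/2}$, then $b_k=b_k'=0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:critical}, $A_aU_k\subset S_{k+1}$. For $y\in S_{k+1}$ we have $\Pi_{R_k}y=j_{k+1}^*y$ and $\Pi_{R_{k-1}}y=j_k^*j_{k+1}^*y$. Therefore
\[
b_k\le\sigma_{k+1}|A\Pi_{U_k}|,\qquad c_kc_{k+1}|A\Pi_{U_k}|\le\fout(R_{k-1}^\perp)=\fin(R_{k-1}^\perp)=b_{k-1}.
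\]
Dually, $A_a^*V_k\subset R_{k-2}\cap K_{k-2}^\perp=S_{k-2}$. For $y\in S_{k-2}$ we have $\Pi_{K_{k-1}}^\perp y=j_{k-1}y$ and $\Pi_{K_k}^\perp y=j_kj_{k-1}y$. Therefore
\[
b_{k-1}'\le\sigma_{k-1}|\Pi_{V_k}A|,\qquad c_{k-1}c_k|\Pi_{V_k}A|\le\fin(K_k)=\fout(K_k)=b_k' .
\]

We next compare the two flags. Let $i\in\{k-1,k,k+1\}$. The orthogonal decompositions
\[
R_i\ominus K_{i-1}=S_{i-1}\oplus U_i=S_i\oplus V_i
\]
show that $\dim U_i=\dim V_i$ and $\|\Pi_{V_i}\Pi_{S_{i-1}}\|\le\sigma_i$. So the projection $p_i:V_i\to U_i$ is invertible, with $\|p_i^{-1}\|\le1/c_i$. For $i\in\{k-1,k\}$ and $x\in V_i$,
\[
\Pi_{U_{i+1}}A_a\,p_ix=\Pi_{U_{i+1}}A_ax=p_{i+1}\Pi_{V_{i+1}}A_ax .
\]
Since $b_i=|\Pi_{U_{i+1}}A\Pi_{U_i}|$ and $b_i'=|\Pi_{V_{i+1}}A\Pi_{V_i}|$, we obtain $b_{k-1}\le b_{k-1}'/c_{k-1}$ and $b_k'\le b_k/c_{k+1}$.

Together these inequalities give $b_k\le\sigma_{k-1}\sigma_{k+1}\omega^{-2}\,b_k$. But
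\[
\sigma_{k-1}\sigma_{k+1}\le1-c_{k-1}c_{k+1}\le1-\omega<\omega^2 .
\]
Hence $b_k=0$, and then $b_k'=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The Hankel matrix that defines $\Delta$ is the product of the block column $(CA_u)_{|u|<n}$ and the block row $(A_vB)_{|v|<n}$. Each has operator norm at most $\sqrt n\,\rho^n$. The row has range $R_{n-1}$ and the column vanishes on $K_{L-n+1}$. So the product factors through $j_{L-n+1}\cdots j_n$. Since each $j_k$ is a contraction,
\[
\Delta\le(n\rho^{2n})^n\prod_{k=n}^{L-n+1}|\det j_k|\le n^n\rho^{2n^2}\prod_{k=n}^{L-n+1}c_k .
\]
The last product contains at least $(L-2n)/3$ disjoint triples of consecutive factors. By~\eqref{eq:horizon}, one of them has product at least $2^{-1/2}$. Lemma~\ref{le:window} gives $k$ with $b_k=b_k'=0$.

By Lemma~\ref{le:flux}, the inflow and outflow of both $K_k$ and $R_k^\perp$ vanish. Thus $A$ is block diagonal with respect to $K_k\oplus S_k\oplus R_k^\perp$, and $B$ and $C$ are supported on $S_k$. Scaling the two outer blocks of $A$ does not change $f_\ww$, so these blocks vanish at a critical point. What is left is a balanced network of width $n$ that agrees with $f$ up to length $L>2n$. It lies on the $GL_n$ orbit of minimal realizations. The balanced points of this orbit form one unitary orbit, by~\cite{KN} over $\mathbb C$ and~\cite{RS} over $\mathbb R$. Hence $\ww\in\orb$.
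\end{proof}

\subsection{A spurious minimizer}
\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $m=L-1$ and let $\Lambda>0$ be large. Let $p(z)=1+\delta_1z+\delta_2z^2$ be the quadratic Taylor polynomial of $(1-z/\Lambda)^{-m}$. Then $\delta_1,\delta_2\to0$ as $\Lambda\to\infty$, and the transfer function of $f$ is $p(z)/z^3$.

Write $C(z-A)^{-1}B=q(z)/\chi(z)$, where $\chi$ is the characteristic polynomial of $A$. The network lies in $\fib$ if and only if $q/\chi-p/z^3=O(z^{-m-3})$ at infinity. This says that $z^3q-p\chi$ is constant, and it implies $p\chi\equiv\chi(0)$ modulo $z^3$. Write the eigenvalues of $A$ as $\Lambda(1+u_i)$. If they are nonzero, a comparison of the logarithms of $\chi/\chi(0)$ and $1/p$ gives
\[
\sum_i(1+u_i)^{-1}=\sum_i(1+u_i)^{-2}=m .
\]
Now $3(1+u)^{-1}-(1+u)^{-2}=2-u+O(|u|^3)$. So if $\sum|u_i|^2=r^2$ is small, then $\sum u_i=O(r^3)$. Fix a sufficiently small $r>0$. By Schur's inequality, every $\ww\in\fib$ with $\sum|u_i|^2=r^2$ satisfies
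\begin{equation}\label{eq:wall}
|\ww|^2\ge\Lambda^2\sum_i|1+u_i|^2\ge\Lambda^2(m+r^2/2).
\end{equation}

The function $g(\zeta)=\zeta^{-3}\big(p(\Lambda\zeta)-(1-\zeta)^{-m}\big)$ does not depend on $\Lambda$. It vanishes at infinity, and its only pole is at $1$, with order $m$. So it has a realization $(A^0,B^0,C^0)$ of width $m$ in which $A^0$ is the identity plus a multiple of the shift, so small that $|A^0|^2<m+r^2/4$. The network $(\Lambda A^0,B^0/\Lambda,C^0/\Lambda)$ has transfer function $\Lambda^{-3}g(z/\Lambda)$. It lies in $\fib$, has all $u_i=0$, and for large $\Lambda$ its squared norm is less than the right side of~\eqref{eq:wall}.

The minimum of the norm over the closed set $\fib\cap\{\sum|u_i|^2\le r^2\}$ is therefore attained where $\sum|u_i|^2<r^2$. This point is a local minimizer on $\fib$, and its norm is at least $(1-r)\Lambda$. The global minimum remains bounded as $\Lambda\to\infty$, since $m\ge3$.
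\end{proof}

\section{Discussion}

\subsection{Hidden convexity beyond group orbits}
On a group orbit, the absence of spurious critical points comes from convexity along one-parameter subgroups. The fiber $\fib$ is not an orbit, and balancedness alone does not suffice, since the balanced form of a lookup table is still a lookup table. What the balanced condition supplies is conservation of flux. The vector fields in $\mathcal T$ that move between orbits then bound the flux. Theorem~\ref{thm:example} shows that this mechanism depends on the structure of the data.

Lindsey and Menon~\cite{LM} propose to split training into a learning flow and a regularizing flow. Theorem~\ref{thm:flow} exhibits two such stages for small $\kappa$, with learning as the fast stage. In the DLN the regularizing stage cannot change the function that is computed. Here it is the stage in which the network generalizes.

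\subsection{Limitations and open questions}
The threshold for $\kappa$ in Theorem~\ref{thm:flow} comes from compactness and is not explicit. We have not optimized the exponent $c$. We use all words of length at most $L$, and dense matrices $A_a$. For general targets we have no analogue of Theorem~\ref{thm:flow}, because we do not know whether the directions in Lemma~\ref{le:critical} extend to vector fields that satisfy Lemma~\ref{le:fields}. Finally, the target in Theorem~\ref{thm:example} depends on $L$. We do not know whether a fixed regular language can have spurious critical points for infinitely many $L$.

\end{document}
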